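\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Cin}{C^{in}}
\newcommand{\Cout}{C^{out}}
\newcommand{\Rest}{\mathrm{Rest}}

\begin{document}

\title{Finding all constrained stable matchings by deferred acceptance: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider a one-to-one two-sided market with strict, possibly incomplete, preference lists and at most $N$ participants on each side.
Gutin, Neary and Yeo showed that the stable matchings containing some given pairs and avoiding others can be listed with delay $O(N^3)$.
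We give a short proof that uses a different algorithm, has delay $O(N^2)$, and assumes no result about stable matchings.
A variant of deferred acceptance, run once from each side, either shows that a problem has only one solution or divides it in a way that produces a new solution at once.
An appendix proves the $O(N^3)$ bound directly for the original algorithm as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

A designer who oversees a market of workers and firms may want certain appointments to be made and certain others to be avoided.
Such wishes can last only if the resulting matching is stable, so that no worker and firm would rather leave their assignments for each other.
\citet{GNY22} study which stable matchings remain open to the designer.
After replacing each firm by its individual positions, they arrive at the following problem for one-to-one markets with strict preferences.

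\medskip
{\sc Reduced Constrained Stable Matchings}: {\em The input is a market, a set $\Cin$ of forced pairs and a set $\Cout$ of forbidden pairs. List the stable matchings $M$ with $\Cin\subseteq M$ and $M\cap\Cout=\emptyset$, or report that there are none.}
\medskip

Let $N$ be the size of the larger side of the market and $s$ the number of solutions.
Their main theorem is that their algorithm solves this problem in time $O(N^3+N^3s)$, with time $O(N^3)$ between consecutive solutions.
The proof rests on a normal form for the market.
It uses six lemmas, two of them imported, and a uniqueness theorem from \citet{GNY23}.

We solve the same problem in time $O(N^2+N^2s)$, with time $O(N^2)$ between consecutive solutions (Theorem~\ref{thm:main}).
As in their theorem, lists may be incomplete and the two sides may differ in size.
The proof consists of one lemma on deferred acceptance, a brief consequence of it, and one identity between sets.
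It needs no normal form, rotations or lattice operations, and it does not assume the rural hospitals theorem or even the existence of a stable matching.

Section~\ref{sec:model} fixes notation, Section~\ref{sec:DA} presents the variant of deferred acceptance, and Section~\ref{sec:alg} gives the listing algorithm and an example.
The entire proof is in Appendix~\ref{app:proofs}.
Appendix~\ref{app:original} is independent of it and is included for readers who want the original bounds proved for the original algorithm.

\subsection{Overview of the algorithm}

A forbidden pair cannot just be erased, because it may still block.
We therefore let workers make forbidden offers.
A firm never accepts such an offer, but it remembers it and refuses anything worse.
The danger is that a firm ends up empty-handed after turning workers away.
A count shows that this cannot happen if the problem has a solution, and the outcome is then the solution that workers like best.

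Letting firms make the offers gives the solution that firms like best.
If the two agree, there is no other solution.
Otherwise we take a pair that lies only in the first, and form two problems by forcing it and by forbidding it.
The workers' best solution to the former is the one we already have.
Their best solution to the latter exists and is new.
Each division thus yields one output, so there is no search tree to analyse.

\subsection{Related work}

The first algorithm for listing stable matchings with forced and forbidden pairs is due to \citet{Dias03}, who treat complete lists; see \citet{CM16} for the history and for incomplete lists.
It takes $O(N)$ time per solution after $O(N^2)$ preprocessing, so it is faster than ours.
However, it builds on the theory of rotations \citep{GI89}.
\citet{CT19} streamline that theory, and \citet{FFK24} give a representation of all stable matchings that avoids rotations, but both rely on the lattice structure.
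Our aim is to shorten the proof, and we claim no record for speed.

Finding one solution is easier.
Algorithms based on proposals and rejections appear in \citet{Dias03}, \citet{FIM07}, \citet{Garg18} and \citet{MR21}, and the procedure of Section~\ref{sec:DA} should be regarded as a version of theirs.
Its proof combines the optimality argument of \citet{GS62} with the count that underlies the rural hospitals theorem \citep{MW70,GSo85}.
Such a procedure can be turned into a listing algorithm in the manner of \citet{MW71} or \citet{Lawler72}, at a cost of up to $N$ runs per solution.

Branching on a pair where the two extreme solutions differ is the rule of \citet{GNY22}.
Without constraints, listing free of dead ends goes back at least to \citet{Gent01}.
Dividing a problem so that each division yields one new solution is a standard device \citep{HQ85,FM94}.
What we add is the observation that these ideas fit together directly: the lemma that finds one solution also supplies the test for uniqueness, the branching pair and the next output.

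\section{Constrained matching problems}\label{sec:model}

There is a set $W$ of workers and a set $F$ of firms, each firm having one position, and $N=\max\{|W|,|F|\}$.
A set $E\subseteq W\times F$ of mutually acceptable pairs is given, and ``pair'' always means an element of $E$.
Each participant ranks their acceptable partners strictly, and prefers any of them to being unmatched.
A {\it matching} is a set of pairs, no two of which share a member.
A pair {\it blocks} a matching if its members strictly prefer each other to their assignments in it.
A matching is {\it stable} if no pair blocks it.

\begin{definition}
A {\it constraint} is $C=(\Cin,\Cout)$ with $\Cin,\Cout\subseteq E$.
A {\it solution} of $C$ is a stable matching that contains $\Cin$ and is disjoint from $\Cout$.
A pair is {\it barred} by $C$ if it lies in $\Cout$ or shares a member with a different pair of $\Cin$.
\end{definition}

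No solution contains a barred pair.
For a pair $e$, write
\[
C+e=(\Cin\cup\{e\},\,\Cout)\qquad\text{and}\qquad C-e=(\Cin,\,\Cout\cup\{e\}).
\]
Every solution of $C$ solves exactly one of these two constraints, and they have no other solutions.

\section{Deferred acceptance with barred pairs}\label{sec:DA}

\begin{algorithm}\label{alg:DA}
The input is a constraint $C$.
Workers make offers in order of preference, barred pairs included.
At any moment, an offer $(w,f)$ is {\it held} if it is not barred and is the best of all the offers, barred or not, that $f$ has received so far.
While some worker has no held offer and has not exhausted their list, one such worker makes their next offer.
At the end, return the set $M_W(C)$ of held offers.
\end{algorithm}

An offer that is not held cannot become held later, so each worker has at most one held offer.
The same is true of each firm, so $M_W(C)$ is a matching.
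Exchanging the roles of workers and firms defines a matching $M_F(C)$.

A run takes time $O(N^2)$.
In that time we can tabulate the ranks and the barred pairs.
Each of the at most $N^2$ offers then takes constant time, if we keep each firm's best offer and a list of the workers who are due to make one.

\begin{lemma}\label{lem:DA}
If $C$ has a solution, then $M_W(C)$ is a solution, and every worker likes it at least as much as any other solution.
The same holds for $M_F(C)$ and the firms.
\end{lemma}

\begin{lemma}\label{lem:unique}
If $C$ has a solution and $M_W(C)\subseteq M_F(C)$, then $M_W(C)$ is its only solution.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{The algorithm}\label{sec:alg}

\subsection{The algorithm: in detail}

We keep a stack of constraints that have solutions still to be output.
To {\it store} a constraint $C$, compute $M_W(C)$ and $M_F(C)$.
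If some pair $e$ lies in $M_W(C)\setminus M_F(C)$, choose one and push $(C,e)$ onto the stack.
Otherwise discard $C$.

\begin{algorithm}\label{alg:list}
The input is a constraint $C_0$.
\begin{description}
\item[Step 1.] If $M_W(C_0)$ is not a solution of $C_0$, report that there is none and stop. Otherwise output $M_W(C_0)$ and store $C_0$.
\item[Step 2.] While the stack is not empty, pop its top entry $(C,e)$, output $M_W(C-e)$, store $C-e$, and store $C+e$.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every market as in Section~\ref{sec:model} and every constraint $C_0$, Algorithm~\ref{alg:list} outputs each solution of $C_0$ exactly once, and no other matching.
It spends time $O(N^2)$ before the first output, between consecutive outputs, and after the last.
Hence it solves {\sc Reduced Constrained Stable Matchings} in time $O(N^2+N^2s)$, where $s$ is the number of solutions.
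\end{theorem}

\subsection{The algorithm: an example}

Consider the following lists, each with the best partner first.
\begin{align*}
w_1&: f_1,\ f_2,\ f_3 & f_1&: w_2,\ w_3,\ w_1\\
w_2&: f_2,\ f_3,\ f_1 & f_2&: w_3,\ w_1,\ w_2\\
w_3&: f_3,\ f_1,\ f_2 & f_3&: w_1,\ w_2,\ w_3
\end{align*}
Let $C$ forbid $(w_3,f_1)$ and force nothing.
Then $M_W(C)$ gives every worker their first choice, and $M_F(C)$ does the same for the firms.
The algorithm outputs $M_W(C)$ and divides on, say, $e=(w_1,f_1)$.
Both runs for $C-e$ return $M_F(C)$, so this matching is output and $C-e$ is discarded.

The firms' run for $C+e$ shows why barred offers must be remembered.
Firm $f_1$ makes barred offers to $w_2$ and $w_3$ and is then held by $w_1$.
Firm $f_3$ makes a barred offer to $w_1$ and is then held by $w_2$.
Now $f_2$ approaches $w_3$, who holds nothing but refuses, having seen a better offer from $f_1$.
Had $w_3$ accepted, the run would have ended in a matching blocked by $(w_3,f_1)$.
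Instead $f_2$ moves on and displaces $f_3$ at $w_2$, and $f_3$ ends with $w_3$.
Thus $M_F(C+e)=M_W(C+e)$, so $C+e$ is discarded too, and $C$ has exactly two solutions.

\appendix
\section*{APPENDIX}

\section{Proofs omitted from the main text}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:DA}]
By symmetry it suffices to treat $M=M_W(C)$.
Fix any solution $S$.
We claim that no worker makes an offer to a firm that they rank below their partner in $S$.
Suppose this is true of the offers made so far.
None of them blocks $S$, so
\begin{itemize}
\item[$(*)$] every firm that has received an offer is matched in $S$, to a worker it likes at least as much as anyone who has made it an offer.
\end{itemize}
Thus a pair of $S$ that has been offered is the best offer at its firm and, not being barred, is held.
The worker who makes the next offer has no held offer, and so has not yet reached their partner in $S$, if they have one.
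The claim follows by induction, and $(*)$ holds throughout the run.

A worker who is unmatched in $M$ has exhausted their list, and is therefore unmatched in $S$, since offers in $S$ are held.
Together with the claim, this shows that every worker likes $M$ at least as much as $S$.
Together with $(*)$, it gives
\[
|S|\ \le\ |M|\ \le\ \#\{\text{firms that received an offer}\}\ \le\ |S|.
\]
So every firm that received an offer ends by holding its best one.
If $w$ prefers $f$ to their assignment in $M$, then $w$ made an offer to $f$, and $f$ holds a better one.
Hence $M$ is stable.

Finally, $M$ contains no barred pair, so it avoids $\Cout$.
If $(w,f)\in\Cin$, then $w$ is matched in $S$ and hence in $M$.
All other pairs of $w$ are barred, so $(w,f)\in M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $S$ be a solution.
A pair of $M_W(C)$ also lies in $M_F(C)$, so by Lemma~\ref{lem:DA} both its members like it at least as much as their assignments in $S$.
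As it does not block $S$, it belongs to $S$.
Thus $M_W(C)\subseteq S$.
Equality holds because, again by Lemma~\ref{lem:DA}, a worker unmatched in $M_W(C)$ is unmatched in $S$.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Proof of correctness.}
By Lemma~\ref{lem:DA}, Step~1 decides correctly whether $C_0$ has a solution.
Suppose that it has.
For a constraint $C$ with a solution, let $\Rest(C)$ be the set of its solutions other than $M_W(C)$.

Let $e\in M_W(C)\setminus M_F(C)$.
Then $M_F(C)$ solves $C-e$ and $M_W(C)$ solves $C+e$, so Lemma~\ref{lem:DA} applies to both constraints.
Moreover $M_W(C+e)=M_W(C)$, since every worker likes each of these matchings at least as much as the other.
We therefore have the disjoint union
\[
\Rest(C)\ =\ \{M_W(C-e)\}\ \sqcup\ \Rest(C-e)\ \sqcup\ \Rest(C+e).
\]
A round of Step~2 outputs the first part and stores the constraints of the other two.
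By Lemma~\ref{lem:unique}, a discarded constraint has $\Rest=\emptyset$.
Hence, after Step~1 and after every round, the outputs so far and the sets $\Rest(C)$ for $C$ on the stack partition the solutions of $C_0$.
Every round outputs a new solution, so the stack eventually empties, and by then all solutions have been output. \qed

\medskip
\noindent{\bf Proof of complexity.}
Step~1 and each round of Step~2 make a bounded number of runs of Algorithm~\ref{alg:DA}.
They spend a further $O(N^2)$ time checking matchings and copying constraints.
Each of them outputs one solution, except that Step~1 outputs none if $s=0$. \qed

\medskip
The memory needed is $O(N^3)$ words.
Indeed, the chosen pair $e$ is not in $M_F(C)$ and so is not already forced.
Hence $|\Cin|$ strictly increases from the bottom of the stack to the top, and the stack has at most $N+1$ entries.

\section{The algorithm of Gutin, Neary and Yeo}\label{app:original}

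The theorem of \citet{GNY22} is stated for one particular algorithm, which we now describe in our notation.
Let $D$ be a set of pairs.
To {\it reduce} $D$, apply the following rule until it has no effect: if a pair is first in $D$ for one of its members, delete the pairs that its other member ranks below it.
This is the iterated deletion of unattractive alternatives \citep{BR97,GNY23}.
What follows is valid whether the deletions are made singly or in simultaneous rounds.

Reduce $E$ to obtain $D^*$, let $r$ be the number of workers occurring in $D^*$, and call the following routine on $(D^*,C_0)$.
A call on $(D,C)$ has four steps.
\begin{enumerate}[label=(\arabic*)]
\item If $\Cin\not\subseteq D$, return. Otherwise mark the barred pairs.
\item While some barred pair is first in $D$ for one of its members, delete it and reduce $D$.
\item Let $T_W$ and $T_F$ be the sets of first pairs in $D$ of the workers and of the firms. If $|T_W|<r$ or $\Cin\not\subseteq D$, return.
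\item If $T_W=T_F$, output it. Otherwise choose $e\in T_W\setminus T_F$, and call the routine on $(D,C+e)$ and then on $(D,C-e)$.
\end{enumerate}

\begin{theorem}[\citealp{GNY22}]
For every market as in Section~\ref{sec:model}, this algorithm outputs exactly the $s$ solutions of $C_0$, each once.
It runs in time $O(N^3+N^3s)$, with time $O(N^3)$ between consecutive outputs.
\end{theorem}

The only outside fact we use is that every such market has a stable matching \citep{GS62}.

\medskip
\noindent{\bf Proof of correctness.}
In a reduced set, a pair that is first for one member is last for the other.
So the pairs of $T_W$ have distinct firms, and those of $T_F$ have distinct workers.
It follows that equally many workers and firms occur in $D$, and that $T_W$ and $T_F$ are matchings covering all of them.
It also follows that every deletion, including those in (2), removes a final segment of some participant's remaining list.

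{\it No solution is lost.}
Let $S\subseteq D$ be stable in the original market, and let $b$ be the first choice of $a$ in $D$.
Then $b$ is matched in $S$, to $a$ or to someone better.
So reducing deletes no pair of $S$.
In particular, every stable matching lies in $D^*$ and covers its $r$ firms.
The only other deletions are of barred pairs, so in each call all solutions of $C$ remain in $D$.
If there is one, the tests in (1) and (3) are therefore passed.

{\it If the tests are passed, $T_W$ and $T_F$ are solutions.}
Let $T$ be either of them.
Having $r$ pairs, it covers everyone in $D^*$.
No pair of $D$ blocks $T$, since one side has its first choices.
Any other pair was cut from the end of the list of one of its members, say $b$.
This $b$ occurs in $D^*$.
That is clear if the cut came after $D^*$ was formed.
Otherwise $b$ was someone's first choice during the initial reduction, and so is matched in every stable matching.
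Hence $b$ has a partner in $T$, whom $b$ prefers to the deleted one, and $T$ is stable.
By (2), $T$ has no barred pair.
It covers the worker of each forced pair, and so contains that pair.

If $T_W=T_F$, then each worker's first pair is also their last, so $D=T_W$ and there is no other solution.
Otherwise $T_W$ solves $C+e$ and $T_F$ solves $C-e$, so the solutions are divided into two nonempty parts.
Induction on the number of solutions completes the proof. \qed

\medskip
\noindent{\bf Proof of complexity.}
Keep the lists doubly linked.
Scanning the first pairs of all participants takes time $O(N)$ and finds the next deletion, if there is one.
So the initial reduction costs $O(N^3)$, and a call costs $O(N^2)$ for marking and copying, plus $O(N)$ for each pair it deletes.
The second call in (4) can take the place of its parent, so after an output we pass directly to the next pending call.

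Every call other than the first has a solution.
Hence the calls begun between two outputs, or before the first output, form a single descending chain.
Each call in the chain after its first forces a new pair, so there are at most $N+1$ of them.
No pair is deleted twice along the chain.
The chain therefore costs $(N+1)\cdot O(N^2)+N^2\cdot O(N)=O(N^3)$, and both bounds follow. \qed

\end{document}
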